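# On the Nonconvergence of Monte Carlo Posteriors with Missing Data and an Unknown Normalizing Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider exponential families with missing data, continuous observed data and a proper prior, and Monte Carlo methods that learn about the model by evaluating its unnormalized density. If the prior has unbounded support, no such method converges to the posterior for almost all data in every smooth one-parameter family, even if it is also given exact samples at a compact set of parameter values. If the normalizing constant is known to be at most $e^{\kappa(\theta)}$, where $\kappa$ is the cumulant function of a smooth density with mean zero, then a method using only evaluations that converges for almost all data in every such family exists if and only if $\kappa$ has finite prior expectation. For a bounded canonical statistic the condition is that the prior have a finite mean.

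---

Monte Carlo approximation of a likelihood containing an unknown normalizing constant was developed by Geyer and Thompson (1992) and carried over to missing data by Gelfand and Carlin (1993) and Geyer (1994). One can evaluate an unnormalized density $f_\theta(x,y)$ of the observed data $x$ and missing data $y$, but neither of the integrals

$$a(\theta,x)=\int f_\theta(x,y)\,dy,\qquad c(\theta)=\int a(\theta,x)\,dx. \tag{1}$$

The likelihood is $l=a/c$. For a proper prior $\Pi$, the posterior $H(\cdot\,|x)$ has density

$$h(\theta)=\frac{l(\theta,x)}{m(x)},\qquad m(x)=\int l(\theta,x)\,d\Pi(\theta), \tag{2}$$

with respect to $\Pi$. Geyer and Tierney (1992) proved that when the complete data posterior is available, its Monte Carlo average converges almost surely in $L^1$, with no condition on the model beyond measurability. In the situation (1) they obtained convergence only by confining $\theta$ to a compact set, and they doubted that this restriction could be removed in general. This note proves that it cannot be removed, from their method or from any other that treats $f_\theta$ as a black box. It also finds the exact condition that replaces compactness when a bound on $c$ is known.

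The later literature is reviewed by Haran, Kang, and Park (2026). Møller, et al. (2006) and Murray, Ghahramani, and MacKay (2006) construct Markov chains with the correct equilibrium distribution, as does Everitt (2012) with missing data, but these need exact simulation at every $\theta$. Habeck, Rudolf, and Sprungk (2020) bound the $L^1$ error caused by estimating $c$, under moment conditions on the importance weights and their reciprocals. The closest negative result is that of Jacob and Thiery (2015), who show that nonnegative unbiased estimates of $c$ cannot in general be converted into one of $1/c$. That leaves open both biased methods and the signed estimates of Lyne, et al. (2015), who remark that no generally applicable method is yet known. The lower bounds below apply to both.

The examples are all of one form. The observed data $x$ is real, the missing data $y$ is a vector whose first $d$ coordinates are the canonical statistic $t$, and

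$$f_\theta(x,y)=b(x,y)\,e^{\theta\cdot t},\qquad \theta\in\mathbb R^d. \tag{3}$$

A *model* is a smooth (infinitely differentiable) function $b\ge0$ for which $0<c(\theta)<\infty$ for all $\theta$. It is *short* if $b$ vanishes for $y$ outside a bounded set. Let $P_\theta$ be the distribution with density $f_\theta/c(\theta)$. "Almost all data" refers to the prior predictive density $m$.

Fix $\Pi$ and a compact set $K$ with $\Pi(K)>0$. We ask only for an estimate of the single number $H(K|x)$, which is positive for almost all data. A *method* is given $x$ and a supply of random numbers, and asks a sequence of questions of two kinds. An *evaluation* returns $b$ and its derivatives at any chosen point of the sample space, and so gives $f_\theta$ there for all $\theta$. An *exact draw* returns an independent sample from $P_\theta$ or $P_\theta(\cdot\,|x)$ for a chosen $\theta\in K$. The method reports estimates $p_1,p_2,\ldots$, each after a finite but possibly random number of questions. Its questions, stopping decisions and estimates are arbitrary measurable functions of what it has seen. This includes running any number of Metropolis-Hastings chains, choosing growing compact sets from their output, and integrating the resulting likelihood exactly over $\theta$.

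A method is *consistent* in a model if $p_n\to H(K|x)$ in probability for almost all data. It *fails completely* if for almost all data there is a nonrandom subsequence, depending on $x$, along which $p_n\to0$ almost surely.

Two lemmas reduce the construction of examples to a question about increasing sequences of models. Hiding mass where a procedure is unlikely to find it goes back to Bahadur and Savage (1956) and is also the device of Jacob and Thiery. Waiting for a consistent procedure to commit itself, and then changing the model, is familiar from the work of Bailey (1976) and Ryabko (1988) on prediction.

Say that $b'$ is *$(R,\eta)$-close* to $b$ if the two agree on $\{|y|<R\}$ and, when exact draws are allowed, their distributions $P_\theta$ and $P_\theta(\cdot\,|x)$ differ by at most $\eta$ in total variation for all $\theta\in K$ and all $x$ at which $b$ has a posterior. To measure sets of data, we run the method at $x=X$, where $X$ is independent of its random numbers and has the standard normal density $\phi$.

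**Lemma 1** *Suppose a method is consistent in $b$, let $m$ and $H$ refer to $b$, and let $\epsilon>0$. Then for every large enough $n$ there are $R<\infty$ and $\eta>0$ such that*

$$\Pr\big\{\,0<m(X)<\infty,\ \ |p_n-H(K|X)|>\epsilon\,\big\}\le\epsilon \tag{4}$$

*when the method is run on any model $(R,\eta)$-close to $b$. Failure to report $p_n$ is counted as an error.*

PROOF. Run the method on $b$. By consistency and dominated convergence, the probability in (4) is at most $\epsilon/3$ for large $n$. Fix such an $n$. There are $N$ and $R$ such that, with probability at most $\epsilon/3$, we have $0<m(X)<\infty$ and the calculation of $p_n$ takes more than $N$ questions or includes an evaluation with $|y|\ge R$.

Put $\eta=\epsilon/(3N)$. Run the method on the close model with the same $X$ and random numbers, coupling the exact draws maximally for as long as the runs agree. Evaluations with $|y|<R$ give the same answers in both runs. The probability that a draw among the first $N$ questions separates them is at most $N\eta=\epsilon/3$. Adding the three probabilities gives (4). □

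We shall construct models $b_1,b_2,\ldots$ one at a time, writing $a_s,c_s,l_s,m_s,H_s$ for their versions of (1) and (2). Once $b_s$ is constructed, let $n_s,R_s,\eta_s$ be given by Lemma 1 with $\epsilon=2^{-s}$ and $n_s>n_{s-1}$.

**Lemma 2** *Suppose a method is consistent in models $b_1\le b_2\le\cdots$ that increase to a model $b$, that $b$ is $(R_s,\eta_s)$-close to $b_s$ for every $s$, and that*

$$\limsup_{s\to\infty}m_s(x)=\infty\qquad\text{for every }x. \tag{5}$$

*Then the method fails completely in $b$.*

PROOF. Let $J(x)=\int_K a(\theta,x)/c_1(\theta)\,d\Pi(\theta)$. The functions $c$ and $c_1$ are positive, finite and convex, so $\int J\,dx=\int_K c/c_1\,d\Pi<\infty$. Thus for Lebesgue almost all $x$, the numbers $J(x)$ and $m_s(x)$ are all finite. Since $a_s\le a$ and $c_s\ge c_1$,

$$H_s(K|x)\le J(x)/m_s(x),$$

which by (5) tends to zero along a nonrandom subsequence.

Now run the method on $b$. By (4), the Borel-Cantelli lemma and Fubini's theorem, for almost all $x$ it is almost surely true that $|p_{n_s}-H_s(K|x)|\le2^{-s}$ for all large $s$ with $m_s(x)>0$. Hence $p_{n_s}\to0$ along the same subsequence. □

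Each $m_s$ integrates to one, so (5) will be arranged by moving a narrow peak across the line again and again. For a bounded interval $E$ of length $|E|>0$, let $u_E$ be a smooth probability density that vanishes outside the concentric interval of twice the length, is at most $1/|E|$, and is at least $1/(2|E|)$ on $E$. It is obtained by normalizing a smooth function lying between the indicators of the two intervals. Let $v$ be a smooth probability density supported in $[0,1]$.

**Theorem 1** *Let $d=1$ and $y=t$, and suppose $\Pi$ has unbounded support. Any method, using evaluations and exact draws, that is consistent in every short model fails completely in some model.*

PROOF. By reflection we may assume that the support is unbounded above. Choose $\tau\ge\max K$. For $j=1,2,\ldots$ cover $[-j,j]$ by finitely many intervals of length $\Pi[\tau+j,\infty)/j$. List the intervals, one cover after another, as $E_1,E_2,\ldots$. Put $u_s=u_{E_s}$, and put $\tau_s=\tau+j$ when $E_s$ belongs to the $j$th cover. For numbers $t_s$ to be chosen, define

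$$b_s(x,t)=\phi(x)v(t)+\sum_{i=1}^s e^{-(\tau_i-1/2)t_i}\,u_i(x)\,v(t-t_i).$$

This model is short, and its likelihood is

$$l_s(\theta,x)=\frac{\phi(x)+\sum_{i\le s}\alpha_i(\theta)u_i(x)}{1+\sum_{i\le s}\alpha_i(\theta)},\qquad \alpha_i(\theta)=e^{(\theta-\tau_i+1/2)t_i}. \tag{6}$$

Starting from $t_0=0$, choose $t_s\ge t_{s-1}+1$ so large that

$$\alpha_s(\tau_s)=e^{t_s/2}\ge1+\sum_{i<s}\alpha_i(\tau_s) \tag{7}$$

and

$$t_s>R_i,\qquad e^{-t_s/2}\max_x\frac{u_s(x)}{\phi(x)}\le2^{-s}\eta_i,\qquad 1\le i<s. \tag{8}$$

The limit $b$ is smooth, being a locally finite sum. For $\theta\le\tau_i-1$ we have $\alpha_i(\theta)\le e^{-t_i/2}\le e^{-i/2}$. Since $\tau_i\to\infty$, it follows that $c(\theta)<\infty$ for all $\theta$, so $b$ is a model.

For $\theta\in K$ the bound $\alpha_i(\theta)\le e^{-t_i/2}$ holds for every $i$. Under $b$, each of $P_\theta$ and $P_\theta(\cdot\,|x)$ is a mixture of its counterpart under $b_s$ and a remainder. The weights of the remainders are at most $\sum_{i>s}\alpha_i(\theta)$ and $\sum_{i>s}\alpha_i(\theta)u_i(x)/\phi(x)$, respectively. Since $\max u_i/\phi\ge1$, both are at most $\eta_s$ by (8). Also $b=b_s$ on $\{|t|<R_s\}$, so $b$ is $(R_s,\eta_s)$-close to $b_s$.

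Because the $t_i$ increase, (7) implies $\alpha_s(\theta)\ge1+\sum_{i<s}\alpha_i(\theta)$ for all $\theta\ge\tau_s$. For these $\theta$, (6) gives $l_s\ge u_s/2$. Hence, if $E_s$ belongs to the $j$th cover,

$$m_s(x)\ge\frac{\Pi[\tau_s,\infty)}{4|E_s|}=\frac j4,\qquad x\in E_s.$$

This proves (5), and Lemma 2 applies. □

Thus no method is consistent in every model, even with one parameter, one observed variable, one missing variable and a normal prior. Independent samples at the parameter values in $K$ do not help.

The theorem also limits what signed estimates can do. Suppose that finitely many questions yield an unbiased estimate $\hat l(\theta)$ of the likelihood, with $\int E|\hat l(\theta)|\,d\Pi<\infty$ for almost all data. Weighting independent draws from $\Pi$ by $\hat l$ and normalizing gives a consistent method, by the strong law of large numbers. So when $\Pi$ has unbounded support, no construction of $\hat l$ has these properties in every model.

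In the example just given, $c(\theta)$ may grow very quickly. One might hope that a bound on its growth would restore convergence, or at least that a bounded canonical statistic would. Let $g$ be a probability density on $\mathbb R^d$ that is smooth and positive on an open set $T$ and zero elsewhere. Assume that it has mean zero and that

$$\kappa(\theta)=\log\int e^{\theta\cdot t}g(t)\,dt$$

is finite for all $\theta$. Then $\kappa\ge0$ by Jensen's inequality. Let $q(x,t)$ be a probability density that is smooth and positive on $\mathbb R\times T$ and zero elsewhere, with $\iint qe^{\theta\cdot t}<\infty$ for all $\theta$. Assume that for each $j$ there is a $\gamma_j>0$ such that

$$q(x,t)\ge\gamma_j\,g(t),\qquad |x|\le j+1. \tag{9}$$

The simplest choice is $q(x,t)=\phi(x)g(t)$.

**Theorem 2** *Let $y=(t,z)$ with $z$ real, let $g$ and $q$ be as above, and suppose $\int\kappa\,d\Pi=\infty$. Any method using only evaluations that is consistent in every compactly supported model with $\int b\,dz\le q$ fails completely in some model with $\int b\,dz=q$.*

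PROOF. The quantities (1) and (2) depend on $b$ only through $\int b\,dz$. We first construct nonzero smooth functions $0\le q_1\le q_2\le\cdots$, with compact support in $\mathbb R\times T$, that increase to $q$ and satisfy (5) when used in place of $\int b_s\,dz$.

The construction goes in rounds. Round $j$ starts from such a function $q_*\le(1-2^{-j})q$, which is arbitrary in round 1. Let $c_*$ be its normalizing constant, let $S$ be the projection of its support on $T$, and let $\sigma(\theta)=\max_{t\in S}\theta\cdot t$. Then $\log c_*\le\sigma$.

There is a $\lambda>1$ with $\lambda S\subset T$, and $g$ is bounded away from zero on a neighborhood of $\lambda S$. Integrate $e^{\theta\cdot t}g(t)$ over a ball of small fixed radius about a point of $\lambda S$ maximizing $\theta\cdot t$. Jensen's inequality gives $\kappa\ge\lambda\sigma-\beta$ for a constant $\beta$. Therefore

$$\kappa-\log c_*\ge(1-1/\lambda)\,\kappa-\beta/\lambda. \tag{10}$$

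Choose a positive integer $k_0$ such that

$$j\sum_{k>k_0}k^2e^{-k}\le2^{-j-1}\gamma_j. \tag{11}$$

For a nonzero smooth function $0\le\rho\le g$ with compact support in $T$, put

$$r(\theta)=\int e^{\theta\cdot t}\rho(t)\,dt,\qquad D_k=\{\,\theta:e^{-k}r(\theta)\ge c_*(\theta)\,\}.$$

Counting the sets $D_k$ that contain $\theta$ gives

$$\sum_{k>k_0}\Pi(D_k)\ge\int\big(\log r-\log c_*-k_0-1\big)^+\,d\Pi.$$

As $\rho$ increases to $g$, the right side tends to infinity by monotone convergence, (10) and the hypothesis on $\kappa$. Fix a $\rho$ for which it exceeds $2j^2+2$. The terms with $\Pi(D_k)<k^{-2}$ contribute less than 2. Hence there is a finite set $I$ of integers $k>k_0$, each with $\Pi(D_k)\ge k^{-2}$, such that $\sum_{k\in I}\Pi(D_k)\ge2j^2$.

We can therefore cover $[-j,j]$ by closed subintervals $E_k$, $k\in I$, of lengths $\Pi(D_k)/j\le1$. The densities $u_k=u_{E_k}$ are at most $jk^2$ and vanish outside $[-j-1,j+1]$. Form the next terms of the sequence by adding to $q_*$ the functions

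$$e^{-k}u_k(x)\rho(t),\qquad k\in I,$$

one at a time *in decreasing order of $k$*. By (9) and (11) their sum is at most $2^{-j-1}q$.

Let $q_s$ be the term at which index $k$ is added. For $\theta\in D_k$,

$$a_s(\theta,x)\ge e^{-k}r(\theta)u_k(x),\qquad c_s(\theta)\le c_*(\theta)+r(\theta)\sum_{i\ge k}e^{-i}\le3e^{-k}r(\theta).$$

Consequently

$$m_s(x)\ge\frac{\Pi(D_k)}{6|E_k|}=\frac j6,\qquad x\in E_k. \tag{12}$$

After these additions the current function is at most $(1-2^{-j-1})q$. End the round by raising it to $(1-2^{-j-1})\chi q$. Here $0\le\chi\le1$ is smooth with compact support in $\mathbb R\times T$, and equals one on the current support and on the $j$th member of a fixed sequence of compact sets increasing to $\mathbb R\times T$. The result is a valid starting point for round $j+1$. The whole sequence increases to $q$, and (12) gives (5).

Now put $q_0=0$ and

$$b_s(x,t,z)=\sum_{i=1}^s\big(q_i(x,t)-q_{i-1}(x,t)\big)\,v(z-z_i),$$

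choosing in turn $z_s>\max(s,R_1,\ldots,R_{s-1})$. Each $b_s$ is a compactly supported model with $\int b_s\,dz=q_s\le q$. The limit $b$ is a locally finite sum of smooth functions, has $\int b\,dz=q$, and agrees with $b_s$ on $\{|y|<R_s\}$. Lemma 2 completes the proof. □

The consistency assumed here is easy to achieve. In a compactly supported model, Riemann sums of mesh $1/n$ over expanding cubes give $l$ with relative error tending to zero uniformly on $|\theta|\le\log\log n$.

The exact posterior in Theorem 2 can be entirely ordinary. For $q=\phi(x)g(t)$ it equals the prior. For $q=\phi(x)\phi(t-x)$ the likelihood is exactly $\phi(x-\theta)$. In that case (9) holds with $g(t)\propto e^{-t^2}$, so the theorem applies to every prior with an infinite second moment.

The proof also shows why the logarithm of $c$ is the relevant quantity. Each time $c_s(\theta)$ grows by a fixed factor, the prior mass at $\theta$ can be used again to raise a peak over a new interval of data. The number of such uses is of order $\log c(\theta)$. Counting them in the opposite direction gives a convergence theorem, which needs neither smoothness nor an exponential family.

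Let $Q=Q_X\times Q_Y$ be a product probability measure on an arbitrary sample space. Let $w_\theta(x,y)\ge0$ be unnormalized densities with respect to $Q$, jointly measurable in $\theta$, $x$ and $y$, with $0<c(\theta)<\infty$. The integrals in (1) are now those of $w_\theta$ with respect to $Q_Y$ and $Q_X$. Draw $(x_i,y_i)$ independently from $Q$, put $N=n^{12}$, and define

$$\hat l_n(\theta)=\frac{\frac1N\sum_{i=1}^N\min\{w_\theta(x,y_i),n\}}{\frac1n+\frac1N\sum_{i=1}^N\min\{w_\theta(x_i,y_i),n\}}. \tag{13}$$

Let $h_n=\hat l_n/\int\hat l_n\,d\Pi$, taking $h_n=1$ if the integral is zero. This is truncated importance sampling, as in Ionides (2008), with the same truncation in the numerator and denominator. No attempt is made to choose $N$ efficiently.

**Theorem 3** *If*

$$\int\log\frac{c(\theta)}{\int\min(w_\theta,1)\,dQ}\;d\Pi(\theta)<\infty, \tag{14}$$

*then for almost all data, with probability one, $h_n\to h$ almost everywhere $[\Pi]$ and in $L^1(\Pi)$.*

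PROOF. Write $\hat A_n$ and $\hat C_n$ for the averages in the numerator and denominator of (13), and $A_n(\theta,x)$ and $C_n(\theta)$ for their expectations. Put $\bar l_n=A_n/(C_n+1/n)$. Since $A_n\le n$,

$$|\hat l_n-\bar l_n|\le n\,|\hat A_n-A_n|+n^3\,|\hat C_n-C_n|.$$

Each average has standard deviation at most $n^{-5}/2$, so the expectation of the right side is at most $n^{-2}$. By Tonelli's theorem, for every $x$ the sum $\sum_n\int|\hat l_n-\bar l_n|\,d\Pi$ is almost surely finite. Hence $\hat l_n-\bar l_n\to0$ almost everywhere and in $L^1$.

By monotone convergence $A_n\uparrow a$ and $C_n\uparrow c$, so $\bar l_n\to l$. With $A_0=C_0=0$,

$$\bar l_n\le\frac{A_n}{C_n}\le G(\theta,x),\qquad\text{where}\quad G=\sum_{k=1}^\infty\frac{A_k-A_{k-1}}{C_k}.$$

Because $\int A_k\,dQ_X=C_k$, and $1-1/u\le\log u$ for $u\ge1$,

$$\int G\,dQ_X=\sum_{k=1}^\infty\frac{C_k-C_{k-1}}{C_k}\le1+\log\frac{c}{C_1}.$$

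By (14) and Tonelli's theorem, $G(\cdot,x)$ is $\Pi$-integrable for almost all $x$. Dominated convergence now gives $\bar l_n\to l$ in $L^1$. Thus $\hat l_n\to l$ in both senses, and normalizing proves the theorem. □

**Corollary** *Let $\Pi$ be a proper prior, and consider models of the form (3).*

*(a) For $d=1$ and $y=t$, there is a method consistent in every model if and only if $\Pi$ has bounded support. This holds whether or not exact draws are allowed.*

*(b) For $y=(t,z)$ with $z$ real, and $g$ as in Theorem 2, there is a method using only evaluations that is consistent in every model with $c\le e^\kappa$ if and only if $\int\kappa\,d\Pi<\infty$.*

*In both cases, whenever a consistent method exists, (13) provides one that converges in the sense of Theorem 3.*

PROOF. Necessity follows from Theorem 1, and from Theorem 2 with $q=\phi(x)g(t)$.

For sufficiency, let $Q$ be standard normal with density $\psi$, and put $w_\theta=f_\theta/\psi$, which leaves the posterior unchanged. Choose $R$ so that $\delta=\iint_{|t|\le R}\min(b,\psi)>0$. Then $\int\min(w_\theta,1)\,dQ\ge\delta e^{-R|\theta|}$, so the integrand in (14) is at most

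$$\log c(\theta)+R|\theta|-\log\delta.$$

This is bounded on bounded sets, which proves (a). For (b), $\kappa$ is convex, vanishes at the origin, and is strictly positive on the unit sphere. Hence $|\theta|$ is at most a constant multiple of $1+\kappa(\theta)$, and (14) follows. □

Taking $g$ uniform on the unit ball shows that, using evaluations, all models with $|t|\le1$ can be handled exactly when $\int|\theta|\,d\Pi<\infty$. Sufficiency for this whole class follows from the last display. A Student prior with two degrees of freedom qualifies, and the Cauchy prior does not. Taking $g$ normal shows that a bound $\log c(\theta)\le|\theta|^2/2$ calls for exactly a finite second moment.

Condition (14) was used only to dominate $\bar l_n$. It can be dropped, for any proper prior, in each of the following three cases, which show what the lower bounds depend on.

First, if $c$ is known, it can replace the average in the denominator of (13), and then $\bar l_n\le l$.

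Second, if the observed data take countably many values, then $A_n/C_n\le1/Q_X\{x\}$.

Third, suppose there are no missing data and $w_\theta(x)=w_0(x)e^{\theta t(x)}$ with $\theta$ real. For almost all data there is an $\epsilon\in(0,1)$ such that the set $\{w_0\ge\epsilon w_0(x)\}$ meets each of $\{t\ge t(x)\}$ and $\{t\le t(x)\}$ in probability at least $\epsilon$. Then $A_n/C_n\le\epsilon^{-2}$ for all $\theta$ and $n$. So in one-parameter exponential families neither missing data nor an unknown normalizing constant is an obstacle alone. Theorem 1 needs the two together.

The lower bounds concern methods meant to work for almost all data throughout a class of models. They say nothing against methods that exploit further knowledge of a particular model. They can also be avoided by giving up a prescribed small fraction of the data sets.

**Theorem 4** *For every proper prior and every $\epsilon>0$ there is a method using only evaluations whose approximate posterior, in every model of the form (3), converges almost surely in $L^1$ for a set of data of prior predictive probability at least $1-\epsilon$.*

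PROOF. Partition $\mathbb R^d$ into bounded Borel sets $B_0,B_1,\ldots$ with $\Pi(B_j)\le\epsilon2^{-2j-1}$ for $j\ge1$. The prior predictive expectation of $H(B_j|x)$ is $\Pi(B_j)$. By Markov's inequality, with probability at least $1-\epsilon$ we have $H(B_j|x)\le2^{-j-1}$ for all $j\ge1$. For such data $H(B_0|x)\ge1/2$, and so

$$H(B_j|x)\le2^{-j}H(B_0|x),\qquad j\ge1. \tag{15}$$

Calculate (13) with $Q$ standard normal, and put $I_{n,j}=\int_{B_j}\hat l_n\,d\Pi$. On each $B_j$ with $j\ge1$ and $I_{n,j}>0$, multiply $\hat l_n$ by $\min(1,2^{-j}I_{n,0}/I_{n,j})$.

The integrand in (14) is bounded on bounded sets. Hence, by the proof of Theorem 3, for almost all data $\hat l_n\to l$ almost surely in $L^1$ on every $B_j$. When (15) holds, the multiplier tends to one on every $B_j$ of positive prior probability. The integral of the modified function over $\bigcup_{j>J}B_j$ is at most $2^{-J}\sup_nI_{n,0}$, uniformly in $n$. It therefore converges to $l$ in $L^1(\Pi)$, and normalizing finishes the proof. □

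The compact set of Geyer and Tierney can thus be replaced by the constraints (15), and the limit is then the exact posterior except for data of probability at most $\epsilon$. By Theorem 1, for a prior on the line with unbounded support, no method of the kind considered here can take $\epsilon=0$.
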